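\documentclass[twocolumn,aps]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\om}{\omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\req}[1]{Eq.~(\ref{eq:#1})}

\begin{document}

\title{A short derivation of response-response and fluctuation-response relations for leaky integrate-and-fire neurons with Gaussian white noise and a refractory period}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
A weak stimulus modulates both the firing rate and the mean subthreshold voltage of a neuron. For the leaky integrate-and-fire model with Gaussian white noise and an absolute refractory period, Klett and Lindner found an exact response-response relation (RRR) between the two susceptibilities by solving the Fokker-Planck equation and evaluating integrals of parabolic cylinder functions. We obtain the same relation from a single average: if the voltage is recorded as zero during the refractory period, every trajectory obeys one linear equation whose noise term has zero mean. This equation also extends their fluctuation-response relation (FRR) and their voltage power spectrum to an arbitrary refractory period. For this model we prove that the susceptibilities and spectra exist at all non-vanishing frequencies. For the non-refractory model with adaptation and colored noise we keep the original assumptions of stationarity, linear response and existence of the spectra, and recover the RRR (for zero-mean noise) as well as the FRRs and spectral relations (for Gaussian noise).
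\end{abstract}

\maketitle

\section{Introduction}
An intracellular recording from a nerve cell contains two signals, the spike times and the fluctuating voltage between them. Both are irregular when the cell is left alone, and both follow a weak stimulus on average. In integrate-and-fire (IF) models \cite{GerKis14} the two signals are tied together by the reset rule, so that the statistics of one constrain those of the other.

Much is known about the spike train. For the leaky IF (LIF) model with Gaussian white noise, its susceptibility \cite{BruCha01,LinLSG01} and power spectrum \cite{LinLSG02} are available in closed form. Nonlinear models can be treated numerically \cite{Ric07}, and a spectral theory of the Fokker-Planck operator with refractoriness has recently been developed \cite{FalVin26}. Lindner \cite{Lin22} connected spontaneous and evoked firing by a fluctuation-response relation (FRR). He wrote the reset as a term in the Langevin equation, as in \cite{LaiCho01,MefBur04}, and applied the Furutsu-Novikov theorem \cite{Fur63,Nov65}. This approach has been carried over to shot noise \cite{StuLin24} and, by Puttkammer and Lindner \cite{PutLin24}, to neurons with a refractory period and a stereotypical spike shape.

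Klett and Lindner \cite{KleLin25} turned to the voltage. They derived FRRs, expressions for the voltage spectrum, and a response-response relation (RRR) that gives the susceptibility of the voltage in terms of that of the firing rate. Without a refractory period, their RRR follows from averaging the Langevin equation. The full relation, valid for any refractory period, took much more work: a solution of the linearized Fokker-Planck equation, an appendix of integrals over parabolic cylinder functions, and an unpublished integral formula for the rate susceptibility. The special functions all cancel at the end. We are not aware of another derivation.

Here we show that one average suffices for the full RRR of the LIF model with Gaussian white noise. The averaging is method (ii) of \cite{KleLin25}, and the idea of writing refractoriness into the Langevin equation is taken from \cite{PutLin24}. What we add is the observation that the equation for the mean closes: the refractory state is a linear function of the spike train, and white noise that is switched off during this state still has zero mean. The same switched noise also obeys an exact Furutsu-Novikov formula. For this model it yields the voltage FRR and the voltage spectrum with a refractory period, two relations that are missing in \cite{KleLin25}.

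Section~\ref{sec:model} fixes the model and the statistics. The main result is stated and proved in sec.~\ref{sec:RRR}, and the remainder of sec.~\ref{sec:LIF} treats the FRR and the spectrum. In sec.~\ref{sec:adapt} we recover the relations for the model with adaptation and colored noise, under the assumptions of \cite{KleLin25}. Section~\ref{sec:sum} gives an overview. The appendix justifies the limits that are taken for granted in \cite{KleLin25} for the white-noise LIF model.

\section{Models and measures}\label{sec:model}
Between spikes the voltage follows
\begin{equation}
\dot v=F(v,a)+\eta(t)+\eps s(t),
\end{equation}
with a noise $\eta$, a bounded stimulus $s$ and possibly an adaptation current $a$. A spike occurs at each time $t_i$ at which $v$ reaches $v_T$. The neuron then ignores its input during $[t_i,t_i+\tau)$, where $\tau\ge0$ is the refractory period, and restarts from $v_R<v_T$. We assume that the threshold is reached without overshoot. This is automatic for Gaussian white noise and implicit in the reset term of \cite{KleLin25}.

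Let $x(t)=\sum_i\delta(t-t_i)$ be the spike train and $B$ the indicator function of $[0,\tau)$. Refractory periods do not overlap, so
\begin{equation}
\theta=1-B*x \label{eq:gate}
\end{equation}
is zero while the neuron is refractory and one otherwise ($*$ denotes convolution). The average of \req{gate} is the familiar normalization condition for refractory populations \cite{DegHel10}. We adopt the convention
\begin{equation}
v(t)=0\quad\text{whenever}\quad\theta(t)=0. \label{eq:conv}
\end{equation}
Then $\mean{v(t)}=\int_{-\infty}^{v_T}\dd v\,vP(v,t)$, where $P$ is the density of the non-refractory neurons and has total mass $\mean{\theta(t)}$. This is exactly the mean subthreshold voltage of \cite{KleLin25}; see Eqs.~(32) and (49) there.

The neuron is stationary, with firing rate $r_0$, until the stimulus is switched on at $t=0$. Averages at $\eps=0$ are written $\mean{\cdot}_0$. Throughout, $\om$ is real and non-zero. Finite-window Fourier transforms and spontaneous spectra are
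\begin{equation}
\tilde z=\int_0^T\dd t\,e^{i\om t}z(t),\qquad
S_{zy}=\lim_{T\to\infty}\frac{\mean{\tilde z\tilde y^*}_0}{T}.
\end{equation}
The linear response $\mean{z}_1$ of an observable $z$ is defined by
\begin{equation}
\mean{z(t)}=\mean{z}_0+\eps\mean{z(t)}_1+o(\eps). \label{eq:LR}
\end{equation}
We read this expansion after integration over $[0,t]$, uniformly for bounded $t$, and extend it linearly to complex stimuli. If a signal $y$ vanishes for $t<0$, we call $\lim_{T\to\infty}\tilde y/T$ its \emph{amplitude}. The susceptibility $\chi_z$ is the amplitude of $\mean{z}_1$ for the stimulus $s=e^{-i\om t}$, which itself has amplitude one. In particular, if $\mean{z}_1=K_z*s$ with an integrable response function $K_z$, then $\chi_z$ is the Fourier transform of $K_z$, as in \cite{KleLin25}.

We use the convolution theorem in two forms (see sec.~\ref{sec:filter}). Let $k$ be a causal kernel, possibly with delta peaks, such that $\int\dd t\,(1+t)|k(t)|<\infty$, and put $\hat k=\int\dd t\,e^{i\om t}k(t)$. Then
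\begin{align}
\text{amplitude of }k*y&=\hat k\times\text{amplitude of }y, \label{eq:F1}\\
\widetilde{k*x}&\simeq\hat k\,\tilde x. \label{eq:F2}
\end{align}
The sign $\simeq$ means that, at $\eps=0$, the mean square of the difference is bounded in $T$. Equation~(\ref{eq:F2}) requires spike counts of finite variance. By the Cauchy-Schwarz inequality, differences of this size do not contribute to spectra.

\section{Leaky integrate-and-fire model with white noise and refractory period}\label{sec:LIF}
Let $F=\mu-v$, and let $\eta=\sqrt{2D}\,\xi$ be Gaussian white noise of intensity $D>0$. The parameters $\mu$, $v_R<v_T$ and $\tau\ge0$ are arbitrary. With the convention \req{conv}, every trajectory satisfies, in the It\^o sense,
\begin{equation}
\dot v=-v+\theta\,[\mu+\eps s+\eta]-v_Tx(t)+v_Rx(t-\tau). \label{eq:path}
\end{equation}
Indeed, for $\theta=1$ this is the LIF equation, and for $\theta=0$ it reads $0=0$. The last two terms are the jump from $v_T$ to $0$ at a spike and the jump from $0$ to $v_R$ a time $\tau$ later. We insert \req{gate} into the term $\theta\mu$ and collect everything that contains $x$:
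\begin{align}
\dot v+v&=\mu+\eps\theta s+\theta\eta-g*x, \label{eq:master}\\
g(t)&=v_T\delta(t)-v_R\delta(t-\tau)+\mu B(t).\notag
\end{align}
The kernel $g$ has the transform
\begin{equation}
G=\hat g=v_T-v_Re^{i\om\tau}+\mu\,\frac{e^{i\om\tau}-1}{i\om}. \label{eq:G}
\end{equation}
About the solution of the model we need to know only that its moments are finite and that $\chi_x$ and $S_{xx}$ exist. These facts are presupposed in \cite{KleLin25} and proved in sec.~\ref{sec:exist}. The values of $\chi_x$ and $S_{xx}$ play no role.

\subsection{Response-response relation for voltage and spike train}\label{sec:RRR}
The main result is that $\chi_v$ exists and is given by
\begin{equation}
\boxed{\;\chi_v=\frac{1-r_0\tau-G\,\chi_x}{1-i\om}\;} \label{eq:RRR}
\end{equation}
This is Eq.~(50) of \cite{KleLin25} and, for $\tau=0$, their Eq.~(16).

To prove it, we average \req{master}. The factor $\theta(t)$ is bounded and determined by the past, so the It\^o integral of $\theta\eta$ has zero mean. Hence
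\begin{equation}
\Big(1+\frac{\dd}{\dd t}\Big)\mean{v}=\mu+\eps s\mean{\theta}-g*\mean{x}. \label{eq:mean}
\end{equation}
By \req{gate}, $\mean{\theta}=1-r_0\tau+O(\eps)$. The initial value $\mean{v(0)}$ does not depend on $\eps$, so the solution of \req{mean} has the first-order part
\begin{equation}
\mean{v}_1=e^{-t}*\big[(1-r_0\tau)\,s-g*\mean{x}_1\big], \label{eq:first}
\end{equation}
where $e^{-t}$ is understood as a causal kernel. Its transform is $1/(1-i\om)$, and the amplitudes of $s$ and $\mean{x}_1$ are $1$ and $\chi_x$. Thus \req{F1} turns \req{first} into \req{RRR}, which completes the proof.

Equation~(\ref{eq:mean}) is exact for every $\eps$; it is the first moment of the Fokker-Planck equation. One may therefore also take the long-time limit first, as in \cite{KleLin25}. Inserting their ansatz $\mean{z}=\mean{z}_0+\eps\chi_ze^{-i\om t}$ for $z=v,x$ into \req{mean} gives \req{RRR} at order $\eps$.

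The noise entered only through $\mean{\theta\eta}=0$. For $\tau=0$ we have $\theta=1$, and the argument reduces to method (ii) of \cite{KleLin25}. It then covers any stationary zero-mean noise, colored or non-Gaussian, provided that there is a stationary state, the means are finite and $\chi_x$ exists.

\subsection{Fluctuation-response relation for the membrane voltage}\label{sec:FRR}
For Gaussian white noise and any $\tau\ge0$, we next show that
\begin{equation}
\chi_z=\frac{G^*S_{zx}+(1+i\om)S_{zv}}{2D},\qquad z=v,x. \label{eq:FRR}
\end{equation}
For $\tau=0$ these are Eqs.~(15) and (11) of \cite{KleLin25}, the latter due to \cite{Lin22}. An exact FRR for the spike train with $\tau>0$ was first given in \cite{PutLin24}.

Let $\zeta=\theta\eta$ be the noise that actually reaches the voltage. We transform \req{master} at $\eps=0$. The transform of the constant $\mu$ is bounded, and that of $\dot v$ is $-i\om\tilde v+e^{i\om T}v(T)-v(0)$. With \req{F2} we get
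\begin{equation}
(1-i\om)\tilde v+G\tilde x\simeq\tilde\zeta. \label{eq:fourier}
\end{equation}

To relate $\zeta$ to the response we reweight paths, a standard device of response theory \cite{BaiMae09}. Girsanov's theorem (\cite{KarShr91}, sec.~3.5) states that, for a bounded non-anticipating process $b$, the weight
\begin{equation}
L_T=\exp\Big[\frac{1}{2D}\int_0^T\dd t\,b\eta-\frac{1}{4D}\int_0^T\dd t\,b^2\Big]
\end{equation}
makes $\eta'=\eta-b$ a Gaussian white noise of intensity $D$ on $[0,T]$, independent of the unchanged history before $t=0$. Take the unstimulated neuron, a real stimulus $s$, and $b=\eps s\theta$. Since $\theta^2=\theta$, we have $\theta\eta=\theta(\eta'+\eps s)$. The reweighted neuron is therefore the stimulated one, driven by $\eta'$. Consequently, $\mean{Z}=\mean{ZL_T}_0$ for every square-integrable functional $Z$ of voltage and spikes up to time $T$.

The weight obeys $\dot L=\eps Ls\zeta/(2D)$ and $\mean{L_t^2}_0\le e^{C\eps^2t}$ with $C=\sup s^2/(2D)$. Two applications of the It\^o isometry show that $L_T=1+\frac{\eps}{2D}\int_0^T\dd t\,s\zeta$, up to an error whose root mean square is $O(\eps^2)$, uniformly for bounded $T$. Thus \req{LR} holds, with
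\begin{equation}
\mean{Z}_1=\frac{1}{2D}\Big\langle Z\int_0^T\dd t\,s\zeta\Big\rangle_0. \label{eq:gir}
\end{equation}
We set $Z=\tilde z$ and, by linearity, $s=e^{-i\om t}$. Division by $T$ gives in the limit
\begin{equation}
S_{z\zeta}=2D\chi_z, \label{eq:FN}
\end{equation}
where either side exists if the other does. This is the Furutsu-Novikov formula with $\zeta$ in place of $\eta$. Multiplying the complex conjugate of \req{fourier} by $\tilde z/T$ and averaging now yields \req{FRR}. The spectra involving $v$ exist by \req{fourier}, because $S_{xx}$, $S_{x\zeta}$ and $S_{\zeta\zeta}$ do. The last one follows from the It\^o isometry:
\begin{equation}
S_{\zeta\zeta}=2D\mean{\theta}_0=2D(1-r_0\tau). \label{eq:Szeta}
\end{equation}

\subsection{Power spectrum of the subthreshold membrane voltage}\label{sec:spec}
We write \req{fourier} as $(1-i\om)\tilde v\simeq\tilde\zeta-G\tilde x$ and take the mean squared modulus. With \req{FN} and \req{Szeta}, this gives
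\begin{equation}
S_{vv}=\frac{|G|^2S_{xx}+2D\,[1-r_0\tau-2\,\mathrm{Re}(G\chi_x)]}{1+\om^2}. \label{eq:Svv}
\end{equation}
For $\tau=0$ this is Eq.~(53) of \cite{KleLin25}, obtained there by combining two FRRs with the RRR. The known expressions for $\chi_x$ and $S_{xx}$, Eqs.~(\ref{eq:chix}) and (\ref{eq:Sxx}) below, make both \req{RRR} and \req{Svv} explicit.

\subsection{Voltage with a stereotypical spike shape}
Suppose the recorded voltage follows a fixed bounded waveform $\kappa$, supported in $[0,\tau)$, after each spike. It is then $V=v+\kappa*x$. By Eqs.~(\ref{eq:F1}) and (\ref{eq:F2}), $\chi_V=\chi_v+\hat\kappa\chi_x$ and $\tilde V\simeq\tilde v+\hat\kappa\tilde x$. Hence Eqs.~(\ref{eq:RRR}) and (\ref{eq:fourier}), and with them Eqs.~(\ref{eq:FRR}) and (\ref{eq:Svv}), hold for $V$ in place of $v$ once $G$ is replaced by
\begin{equation}
G_\kappa=G-(1-i\om)\hat\kappa. \label{eq:shape}
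\end{equation}
For instance, clamping the voltage at $v_R$ gives $G_\kappa=v_T-v_R+(\mu-v_R)\hat B$. For the white-noise LIF model, this supplies the extension asked for in the conclusions of \cite{KleLin25}.

\section{General integrate-and-fire model with adaptation and colored noise}\label{sec:adapt}
The remaining relations of \cite{KleLin25} concern the model with $\tau=0$, a stationary zero-mean noise $\eta$, and
\begin{equation}
F=f(v)-a,\qquad \tau_a\dot a=-a+\tau_a\Delta_ax.
\end{equation}
Like that work, we assume here that there is a stationary state in which $v$, $f(v)$ and the spike counts have finite second moments, that $x$, $v$ and $f$ respond linearly with integrable response functions, and that the spectra below exist.

Adaptation is one more filtered copy of the spike train, $a=\Delta_ae^{-t/\tau_a}*x$. The analog of \req{master} is therefore
\begin{equation}
\dot v+v=v+f+\eps s+\eta-g_a*x, \label{eq:mastera}
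\end{equation}
where the causal kernel $g_a=(v_T-v_R)\delta(t)+\Delta_ae^{-t/\tau_a}$ has the transform
\begin{equation}
G_a=v_T-v_R+\frac{\tau_a\Delta_a}{1-i\om\tau_a}.
\end{equation}

\subsection{Response-response relation}
The steps that led from \req{master} to \req{RRR} now give $(1-i\om)\chi_v=\chi_v+\chi_f+1-G_a\chi_x$, that is,
\begin{equation}
G_a\chi_x=1+i\om\chi_v+\chi_f. \label{eq:RRRa}
\end{equation}
The noise need not be Gaussian.

\subsection{Fluctuation-response relations and power spectrum}
Let $\eta$ now be Gaussian with an integrable correlation function $C_{\eta\eta}$, and let the stationary activity be a functional of $\eta$. The Furutsu-Novikov theorem \cite{Fur63,Nov65} states that a functional $z(t)$ of such a noise, with mean functional derivative $K_z(t-u)$ with respect to $\eta(u)$, satisfies
\begin{equation}
\mean{z(t)\eta(t')}_0=\int\dd u\,K_z(t-u)\,C_{\eta\eta}(u-t').
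\end{equation}
Stimulus and noise enter the model through their sum, so $K_z$ is the response function and $S_{z\eta}=\chi_zS_{\eta\eta}$.

At $\eps=0$, the transform of \req{mastera} is
\begin{equation}
-i\om\tilde v-\tilde f\simeq\tilde\eta-G_a\tilde x. \label{eq:fouriera}
\end{equation}
Multiplying its complex conjugate by $\tilde z/T$ and averaging, we obtain the three FRRs
\begin{equation}
\chi_zS_{\eta\eta}=G_a^*S_{zx}+i\om S_{zv}-S_{zf},\quad z=x,v,f. \label{eq:FRRa}
\end{equation}
The mean squared modulus of \req{fouriera} gives
\begin{multline}
\om^2S_{vv}-2\om\,\mathrm{Im}\,S_{vf}+S_{ff}\\
=|G_a|^2S_{xx}+S_{\eta\eta}\,[1-2\,\mathrm{Re}(G_a\chi_x)]. \label{eq:Svva}
\end{multline}
With $G_a$ written out, this is the spectral relation that is assembled in \cite{KleLin25} from the three FRRs and the RRR.

For the leaky model, $f=\mu-v$, we have $\chi_f=-\chi_v$ and $\tilde f\simeq-\tilde v$, and the relations become
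\begin{align}
\chi_vS_{\eta\eta}&=G_a^*S_{vx}+(1+i\om)S_{vv}, \label{eq:FRRl}\\
G_a\chi_x&=1-(1-i\om)\chi_v, \label{eq:RRRl}\\
S_{vv}&=\frac{|G_a|^2S_{xx}+S_{\eta\eta}[1-2\,\mathrm{Re}(G_a\chi_x)]}{1+\om^2}. \label{eq:Svvl}
\end{align}

\section{Summary and Conclusions}\label{sec:sum}
We have derived the RRR of the LIF model with Gaussian white noise and an arbitrary refractory period by averaging one equation. The step from \req{master} to \req{RRR} replaces Eqs.~(28)--(49) and the appendix of \cite{KleLin25}. It also gives each term a meaning. The stimulus acts during a fraction $1-r_0\tau$ of the time. Every spike removes the voltage $v_T$, suspends the drive $\mu$ for a time $\tau$, and then returns the voltage $v_R$.

\begin{table*}[t]
\begin{tabular}{|l|c|c|c|}
\hline
model & voltage FRR & RRR & voltage spectrum\\
\hline
LIF, Gaussian white noise, any $\tau\ge0$ & \req{FRR}$^{*}$ & \req{RRR} & \req{Svv}$^{*}$\\
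\hline
general IF, adaptation, Gaussian colored noise, $\tau=0$ & \req{FRRa} & \req{RRRa}$^{\dagger}$ & \req{Svva} (implicit)\\
\hline
LIF, adaptation, Gaussian colored noise, $\tau=0$ & \req{FRRl} & \req{RRRl}$^{\dagger}$ & \req{Svvl}\\
\hline
\end{tabular}
\caption{\textbf{Relations obtained for $\om\neq0$.} The first row needs no further assumptions; the other two rest on those of sec.~\ref{sec:adapt}. Relations marked $^{*}$ appear in \cite{KleLin25} only for $\tau=0$. Relations marked $^{\dagger}$ do not require Gaussian noise.}
\label{tab:overview}
\end{table*}

Table~\ref{tab:overview} covers every relation in the overview table of \cite{KleLin25}. The non-refractory RRRs and FRRs already had short derivations there, and ours are essentially the same. The simplification lies in the refractory RRR and, to a lesser degree, in the spectra, each of which is a single squared modulus.

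We make no claim about colored noise combined with a refractory period. Equation~(\ref{eq:master}) remains true in that case, but a recent spike then carries information about the present noise, and $\mean{\theta\eta}$ need not vanish. An RRR for that model would require the response of this additional term.

\appendix
\section{Details of Eqs.~(\ref{eq:F1}) and (\ref{eq:F2})}\label{sec:filter}
We indicate the window length by a subscript. If $y$ vanishes for $t<0$, then
\begin{equation}
\frac{(\widetilde{k*y})_T}{T}=\int_0^T\dd u\,k(u)e^{i\om u}\,\frac{\tilde y_{T-u}}{T}.
\end{equation}
For the signals considered, $\tilde y_t$ is locally bounded. If $y$ has an amplitude, it follows that $|\tilde y_t|\le C(1+t)$, and dominated convergence gives \req{F1}.

For the stationary spike train,
\begin{equation}
\widetilde{k*x}-\hat k\tilde x=\int\dd u\,k(u)e^{i\om u}\Big[\int_{-u}^0-\int_{T-u}^T\Big]\dd t\,e^{i\om t}x(t).
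\end{equation}
Each inner integral has a root mean square of at most $c\,(1+u)$, where $c^2$ is the second moment of the spike count in a unit interval. Minkowski's inequality gives \req{F2}.

\section{Existence of the statistics for the white-noise LIF model}\label{sec:exist}
Let $\sigma_u$ be the time that the unstimulated Ornstein-Uhlenbeck process needs to reach $v_T$ from $u<v_T$. We use the following classical facts \cite{DarSie53,Ric77}. The time $\sigma_u$ has a density and a finite mean, and $\phi(u)=\mean{e^{i\om\sigma_u}}$ is a smooth solution of
\begin{equation}
\mathcal L\phi=-i\om\phi,\qquad \mathcal L=D\partial_u^2+(\mu-u)\partial_u, \label{eq:back}
\end{equation}
with $\phi(v_T)=1$.

\emph{Moments.} At $\eps=0$ the interspike intervals are independent copies of $\tau+\sigma_{v_R}$. A regenerative process with finite mean cycle length has a stationary version, and renewal counts in bounded intervals have finite moments of all orders \cite{Asm03}. Solving \req{master} in the stationary state thus gives $v(t)=e^{-t}v(0)+Y(t)$ with $\sup_t\mean{Y(t)^2}_0<\infty$. As $t\to\infty$, $Y(t)$ converges in law to the stationary voltage, so $\mean{v^2}_0<\infty$ by Fatou's lemma. For $\eps\ne0$, the means of $|v|$ and of the counts are finite by $\mean{Z}=\mean{ZL_T}_0$ and the Cauchy-Schwarz inequality. The expansion \req{LR} was established with \req{gir}, independently of sec.~\ref{sec:RRR}.

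\emph{Limits.} The interspike interval has the characteristic function $\rho=e^{i\om\tau}\phi(v_R)$. Since it has a density, $|\rho|<1$ for $\om\ne0$. At $\eps=0$, define
\begin{equation}
\Phi(t)=\begin{cases}e^{i\om t}\phi(v(t)),&\theta(t)=1,\\ \rho\,e^{i\om t_i},&t_i\le t<t_i+\tau.\end{cases}
\end{equation}
This process is bounded by one. Its only jumps are those from $e^{i\om t_i}$ to $\rho e^{i\om t_i}$ at the spikes, and by \req{back} it has no drift. It\^o's formula gives
\begin{equation}
\int_0^T\dd t\,e^{i\om t}\phi'(v)\,\zeta=(1-\rho)\,\tilde x+\Phi(T)-\Phi(0). \label{eq:mart}
\end{equation}
Up to any fixed time, the right side is bounded by two plus twice the spike count. The left side is therefore a square-integrable martingale, and it is $\simeq(1-\rho)\tilde x$. The It\^o isometry and stationarity show that $S_{x\zeta}$ and $S_{xx}$ exist. With \req{FN} we find
\begin{equation}
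\chi_x=\frac{\mean{\theta\,\phi'(v)}_0}{1-\rho},\qquad
S_{xx}=\frac{2D\mean{\theta\,|\phi'(v)|^2}_0}{|1-\rho|^2}. \label{eq:exist}
\end{equation}
This is all that the proofs in sec.~\ref{sec:LIF} require.

\emph{Agreement with the known closed forms.} Put $y_u=(\mu-u)/\sqrt D$ and $H_\nu(y)=e^{y^2/4}\mathcal D_\nu(y)$, where $\mathcal D_\nu$ is the parabolic cylinder function. Then $\phi(u)=H_{i\om}(y_u)/H_{i\om}(y_{v_T})$ \cite{DarSie53}. Since $H_\nu'=\nu H_{\nu-1}$ and $H_\nu(y)\sim y^\nu$ for $y\to\infty$ \cite{AbrSte70}, both $\phi'$ and $\phi''$ are bounded below the threshold.

If $h$, $h'$ and $\mathcal Lh$ are bounded there, the stationary average of It\^o's formula for $\theta h(v)$ reads
\begin{equation}
\mean{\theta\,\mathcal Lh(v)}_0=r_0\,[h(v_T)-h(v_R)].
\end{equation}
We apply this to $h=\phi'$ and $h=|\phi|^2$, for which \req{back} gives $\mathcal Lh=(1-i\om)\phi'$ and $\mathcal Lh=2D|\phi'|^2$, respectively. Equation~(\ref{eq:exist}) becomes
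\begin{align}
\chi_x&=\frac{i\om r_0/\sqrt D}{i\om-1}\,
\frac{H_{i\om-1}(y_{v_T})-H_{i\om-1}(y_{v_R})}{H_{i\om}(y_{v_T})-e^{i\om\tau}H_{i\om}(y_{v_R})}, \label{eq:chix}\\
S_{xx}&=r_0\,\frac{1-|\rho|^2}{|1-\rho|^2}, \label{eq:Sxx}
\end{align}
with $1/r_0=\tau+\mean{\sigma_{v_R}}$. These are the results of \cite{BruCha01,LinLSG01,LinLSG02}, quoted as Eqs.~(10) and (9) in \cite{KleLin25}.

\end{document}
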